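\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Aux}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\oX}{\mathsf{X}}
\newcommand{\oY}{\mathsf{Y}}
\newcommand{\oZ}{\mathsf{Z}}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\QC}{\mathrm{QCPB}}
\newcommand{\QCF}{\mathrm{QCPB}_{\mathrm{fin}}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Quantum Consistency of Bags Is Decidable\\ Exactly over Chordal Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A collection of bags is globally consistent if its members are the marginals of a single bag. Atserias and Kolaitis proved that, over a fixed schema, this property can be tested in polynomial time if the schema is acyclic, and is NP-complete otherwise. Bags also record the outcomes of quantum experiments. There, the appropriate witness is a vector in a Hilbert space together with one projective measurement for each attribute, where attributes that occur in the same bag have commuting measurements. We determine, for every fixed schema, the complexity of deciding whether such a witness exists; the finite domains of the attributes are part of the input. For chordal schemas, the problem is known to reduce to linear programming. We prove that for every other schema it is undecidable, whether or not the Hilbert space is required to be finite-dimensional. In particular, it is undecidable for five bags arranged in a pentagon. The proof shows that every cycle of length at least four simulates all synchronous two-party quantum correlations. We also classify the problem of approximating the distance from normalized bags to the marginals of finite-dimensional quantum systems. If the primal graph of the schema has no induced four-cycle, then every fixed additive error can be achieved in polynomial time. Otherwise, there is a fixed error that no algorithm achieves.
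\end{abstract}

\section{Introduction} \label{sec:intro}

When do several tables, each about a few attributes, describe one and the same object? For relations, Beeri, Fagin, Maier, and Yannakakis \cite{BFMY83} showed that it is enough to compare the tables in pairs precisely when the schema is acyclic. Vorob'ev \cite{Vor62} had reached the same condition for probability distributions. Atserias and Kolaitis \cite{AK21} established it for bags, and found that for bags it is also a computational boundary. With the schema fixed and the domains unrestricted, global consistency is in P for acyclic schemas and is NP-complete for all others.

Quantum mechanics is a natural source of tables that agree in pairs and yet have no common extension \cite{AB11,Abr13}. An attribute is then a measurement, a hyperedge is a set of measurements that are performed together, and a bag gives the frequencies of their joint outcomes. For such data, the failure of global consistency is expected. What one needs to know is whether some quantum system produces the given frequencies. If one does, we call the bags \emph{quantum consistent}. This property lies between global consistency and pairwise consistency. The purpose of this paper is to classify its complexity over all fixed schemas.

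A schema is acyclic if and only if it is both conformal and chordal. Our main result, Theorem~\ref{thm:main}, says that quantum consistency is governed by the second condition alone. Over a chordal schema, it can be tested in polynomial time, for reasons that are well known. Over \emph{every} non-chordal schema, it is undecidable. This holds both for witnesses of arbitrary dimension and for finite-dimensional ones. Moreover, these two kinds of witnesses certify the same collections of bags if and only if the schema is chordal. Thus, undecidability is already present in the pentagon of Klyachko, Can, Binicio\u{g}lu, and Shumovsky \cite{KCBS08}, a basic scenario in the study of contextuality, once the number of outcomes is unrestricted.

The difficult schemas are the cycles of length five or more. Known undecidability results for fixed scenarios concern two parties, each with many measurements, such that all measurements of one party commute with all measurements of the other. Two incompatible measurements on each side already form an induced four-cycle, so a longer cycle contains no such configuration. Nor does the classical reduction from a cycle to a longer one \cite{AK21} carry over. It inserts a bag saying that two attributes are equal. In a quantum witness, this only forces two measurements to agree on one vector, and an operator that commutes with the first need not commute with the second.

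We show that a cycle can nevertheless simulate two parties with arbitrarily many measurements (Theorem~\ref{thm:cycle}). The attributes draw their questions from an auxiliary quantum system, which is determined by its marginals. In this system, the question of an attribute can be changed by any attribute that is not adjacent to it. The central step is a gluing lemma, by which the relations among these changes pass from old vectors to new ones. Iterating it turns finitely many conditions on one vector into infinitely many relations, from which we recover two commuting families of measurements.

We then turn to approximation, where the boundary is a different one (Theorem~\ref{thm:approx}). If the schema has no induced four-cycle, then the distance to the set of finite-dimensional quantum marginals is given, up to~$\epsilon$, by a semidefinite relaxation whose level does not depend on the domains. If the schema has an induced four-cycle, then for some constant~$\epsilon$ the distance cannot be approximated at all. The table collects the results; its column on global consistency is from~\cite{AK21}.

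\begin{center}
\small
\begin{tabular}{l|lll}
Fixed schema & Global & Quantum & Distance up to \\
 & consistency & consistency & a small fixed $\epsilon$ \\ \hline
acyclic & in P & in P & in P \\
chordal, not conformal & NP-complete & in P & in P \\
not chordal, no induced four-cycle & NP-complete & undecidable & in P \\
with an induced four-cycle & NP-complete & undecidable & uncomputable
\end{tabular}
\end{center}

\paragraph{Related Work}
Ramanathan et al.\ \cite{RSKK12} observed that chordal scenarios admit only classical behavior. Cycles admit non-classical behavior \cite{KCBS08,AQB13}, so this property characterizes chordality \cite{XC19}. Ac\'in et al.\ \cite{AFLS15} conjectured that the existence of a quantum model is undecidable when the scenario is part of the input. Slofstra \cite{Slo19} proved undecidability results for two-party games, which are the starting point of our reduction, and Fritz \cite{Fri21} used Slofstra's work to confirm the conjecture. Ji et al.\ \cite{JNVWY20} showed that the values of games cannot even be approximated. The closest results to ours are those of Fu, Miller, and Slofstra \cite{FMS21} and of Natarajan and Zhang \cite{NZ23}. The former prove undecidability for correlations with algebraic entries and a constant number of questions and answers. The latter prove inapproximability with a constant number of questions. In our terms, both concern a sufficiently large complete bipartite schema. We know of no earlier undecidability result for a fixed schema without an induced four-cycle. In the undecidability theorem for odd cycles of Ciardo, Joubert, and Mottet \cite{CJM25}, the cycle is the constraint language, and the schema is part of the input.

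Chordality plays a parallel role in group theory. Subgroup membership in a right-angled Artin group is decidable for chordal graphs \cite{KWM05} and undecidable for the four-cycle \cite{Mih58}, and Kazachkov \cite{Kaz26} recently proved it undecidable for longer cycles. Our Lemmas~\ref{lem:glue} and~\ref{lem:words} are in the same spirit, and the use of left and right multiplication goes back to Mihailova \cite{Mih58}. These results do not directly apply to consistency: a subgroup is specified by long words, whereas a bag only records products of commuting operators. Our auxiliary system is a standard self-test of an entangled pair of qubits (see \cite{SB20}), and the idea of letting the parties sample their own questions is due to Natarajan and Wright \cite{NW19}. Other borrowed tools are credited where they are used.

\section{Preliminaries} \label{sec:prelims}

Every attribute has a finite non-empty domain. For a set~$X$ of attributes, an \emph{$X$-tuple} assigns to each attribute in~$X$ a value in its domain. A \emph{weighted relation} over~$X$ is a function~$R$ from $X$-tuples to non-negative real numbers, and it is a \emph{bag} if its values are integers. For $Z\subseteq X$, the \emph{marginal}~$R[Z]$ is obtained by summing over the attributes outside~$Z$.

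A \emph{schema} is a hypergraph $H=(V,\{X_1,\ldots,X_m\})$ with $V=X_1\cup\cdots\cup X_m$. A \emph{collection over~$H$} consists of one weighted relation~$R_i$ over each~$X_i$. A collection of bags is \emph{globally consistent} if some bag~$T$ over~$V$ has $T[X_i]=R_i$ for all~$i$. Two distinct attributes are \emph{adjacent} if they lie in a common hyperedge. This defines the \emph{primal graph} of~$H$, to which the words ``clique'' and ``induced cycle'' will always refer. The schema is \emph{chordal} if it has no induced cycle of length four or more. We write~$C_n$ for the schema with attributes $0,\ldots,n-1$ and edges $\{j,j+1\}$, where addition is modulo~$n$.

\paragraph{Quantum Witnesses}
A \emph{measurement} on a Hilbert space is a finite family of orthogonal projections, possibly zero, whose sum is the identity. Two measurements \emph{commute} if their projections do. A \emph{quantum system}~$W$ over~$H$ consists of a Hilbert space~$\Hil$, a vector $\psi\in\Hil$, and, for each attribute~$A$, a measurement~$(P^A_a)$ indexed by the domain of~$A$, such that adjacent attributes have commuting measurements. The marginal of~$W$ on a clique~$X$ is the weighted relation
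\[
W[X](t) := \Bigl\Vert \prod_{A\in X}P^A_{t(A)}\,\psi \Bigr\Vert^2 .
\]
We call~$W$ a \emph{quantum witness} for $R_1,\ldots,R_m$ if $W[X_i]=R_i$ for all~$i$. A collection that has such a witness is \emph{quantum consistent}.

We do not require $\norm{\psi}=1$, so multiplying a collection by a positive number does not affect its quantum consistency. In particular, rational weights can always be replaced by integers. If a weighted relation~$T$ over~$V$ has marginals $R_1,\ldots,R_m$, then the vector with coordinates~$\sqrt{T(t)}$, together with the evident diagonal projections, is a finite-dimensional quantum witness.

The \emph{quantum consistency problem for bags}, $\QC(H)$, has as input explicitly listed domains and a collection of bags over~$H$, with multiplicities in binary. It asks whether the collection has a quantum witness. The problem $\QCF(H)$ asks for a finite-dimensional one.

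\paragraph{Correlations}
Let~$Q$ and~$O$ be finite sets of \emph{questions} and \emph{answers}. A \emph{correlation}~$p$ gives a probability distribution $p(a,b\mid q,r)$ on~$O^2$ for each $(q,r)\in Q^2$, such that its first marginal depends only on~$q$ and its second marginal only on~$r$. It is \emph{synchronous} if $p(a,b\mid q,q)=0$ whenever $a\neq b$. A \emph{realization} of~$p$ consists of a unit vector~$\xi$ in a Hilbert space and measurements $(E^q_a)_{a\in O}$ and $(F^r_b)_{b\in O}$, for $q,r\in Q$, such that every~$E^q$ commutes with every~$F^r$ and
\[
p(a,b\mid q,r)=\norm{E^q_aF^r_b\xi}^2 .
\]
In finite dimension, this gives the same correlations as the usual definition by tensor products \cite{SW08}.

\section{Quantum Consistency over Cycles} \label{sec:cycles}

Throughout this section, $n\geq 4$, the questions form the group $Q=\ZZ_2^\ell$, and the answers form the group $O=\ZZ_c$, where $\ell\geq1$ and $c\geq2$.

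\begin{theorem} \label{thm:cycle}
There is a linear map $p\mapsto R^p$ from correlations to collections over~$C_n$, with rational coefficients computable from $n$, $\ell$, and~$c$, such that the following statements hold.
\begin{enumerate} \itemsep=0pt
\item If~$p$ has a realization, then~$R^p$ has a quantum witness.
\item If~$p$ is synchronous and~$R^p$ has a quantum witness, then~$p$ has a realization.
\end{enumerate}
Both statements remain true if realizations and witnesses are required to be finite-dimensional.
\end{theorem}

We first define the map. The proof of the theorem follows three lemmas.

\paragraph{The Auxiliary System}
Let $K:=\{1,\ldots,n-1\}$. The odd members of~$K$ will act for the first party and the even members for the second. Attribute~$0$ acts for neither, which is what allows~$n$ to be odd. For $k\in K$, let
\[
I_k:=\{k+2,k+3,\ldots,k-2\}
\]
be the path formed by the $n-3$ attributes that are neither equal nor adjacent to~$k$.

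A \emph{gadget} is a copy of $\CC^2\otimes\CC^2$ with the vector $\Phi=(\ket{00}+\ket{11})/\sqrt2$ and the four self-adjoint involutions, or \emph{observables},
\[
\oZ=\sigma_z\otimes 1,\qquad \oX=\sigma_x\otimes 1,\qquad \oY_\pm=1\otimes\tfrac15(3\sigma_z\pm4\sigma_x).
\]
Here $\sigma_z\ket{b}=(-1)^b\ket{b}$ and $\sigma_x\ket{b}=\ket{1-b}$. The vectors $\Phi$, $\oZ\Phi$, and~$\oX\Phi$ are orthonormal, and
\begin{equation} \label{eq:ideal}
5\oY_\pm\Phi=3\oZ\Phi\pm4\oX\Phi .
\end{equation}
We take one gadget for each pair $(k,d)\in K\times[\ell]$. Its observables are \emph{read} by the attributes as follows:
\begin{center}
\begin{tabular}{l|cccc}
observable & $\oZ$ & $\oY_+$ & $\oX$ & $\oY_-$ \\ \hline
read by & $k$ & $k+1$ & $k+2,\ldots,k-2$ & $k+3,\ldots,k-1$
\end{tabular}
\end{center}
An edge \emph{sees} the observables read by its endpoints. In each gadget, every edge sees exactly one of $\oZ,\oX$ and exactly one of $\oY_+,\oY_-$. These two commute, their joint eigenspaces are one-dimensional, and the components of~$\Phi$ in these eigenspaces have squared norms $(1\pm\frac35)/4$ or $(1\pm\frac45)/4$. In particular, no component is zero.

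Let~$\Aux$ be the tensor product of all gadgets, and let $\Omega\in\Aux$ be the product of their vectors~$\Phi$. Let~$D_j$ be the set of assignments of signs to the observables read by attribute~$j$, and let $(B^j_o)_{o\in D_j}$ be the corresponding joint spectral projections on~$\Aux$. For an edge $\{i,j\}$, put
\[
\mu_{ij}(o,o'):=\norm{B^i_oB^j_{o'}\Omega}^2 ,
\]
which is a rational number. If $j\in K$, then each $o\in D_j$ includes the signs of~$\oZ$ in the gadgets $(j,1),\ldots,(j,\ell)$. We write these signs as $(-1)^{q_1},\ldots,(-1)^{q_\ell}$ and call $q(o):=(q_1,\ldots,q_\ell)\in Q$ the \emph{question} of~$o$.

\paragraph{The Collection $R^p$}
Attribute~$0$ has domain~$D_0$, and each $j\in K$ has domain $D_j\times O$. On an edge $\{i,j\}\subseteq K$, with~$i$ odd and~$j$ even, define
\begin{equation} \label{eq:bags}
R^p_{ij}\bigl((o,a),(o',b)\bigr):=\mu_{ij}(o,o')\;p\bigl(a,b\mid q(o),q(o')\bigr).
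\end{equation}
On the two edges $\{0,j\}$, define
\[
R^p_{0j}\bigl(o,(o',b)\bigr):=\mu_{0j}(o,o')\;p_j\bigl(b\mid q(o')\bigr),
\]
where~$p_j$ is the first marginal of~$p$ if~$j$ is odd, and the second if~$j$ is even. All these weighted relations have total weight~$1$, and consecutive ones have the same marginal on their common attribute.

Let~$W$ be any quantum system over~$C_n$ with these domains. Summing its projections over the answers gives measurements $(P^j_o)_{o\in D_j}$. For $j\in K$, summing them over~$D_j$ instead gives a measurement $(\hat P^j_a)_{a\in O}$. If~$j$ reads the observable~$\oS$, we put $\oS^j:=\sum_o o(\oS)P^j_o$. For an edge $\{i,j\}$ and a function $h:D_i\times D_j\to\CC$, we put
\[
h(P):=\sum_{o,o'}h(o,o')P^i_oP^j_{o'},\qquad h(B):=\sum_{o,o'}h(o,o')B^i_oB^j_{o'}.
\]
We call~$W$ \emph{calibrated} if $\norm{P^i_oP^j_{o'}\psi}^2=\mu_{ij}(o,o')$ for all edges and outcomes. Every quantum witness for~$R^p$ is calibrated. The first lemma finds a copy of~$\Aux$ inside such a system.

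\begin{lemma} \label{lem:rigid}
If~$W$ is calibrated, then there is an isometry $\Theta:\Aux\to\Hil$ such that $\Theta h(B)\Omega=h(P)\psi$ for every edge and every~$h$. Moreover, $\oS^j\Theta=\Theta\oS$ whenever~$j$ reads~$\oS$.
\end{lemma}

\begin{proof}
Fix an edge~$e$. Every vector of~$\Aux$ has the form $h(B)\Omega$, because the joint eigenspaces of the observables seen by~$e$ are one-dimensional and~$\Omega$ has a non-zero component in each. Calibration gives $\norm{h(B)\Omega}=\norm{h(P)\psi}$. Hence $\Theta_e:h(B)\Omega\mapsto h(P)\psi$ is a well-defined isometry, and $\oS^j\Theta_e=\Theta_e\oS$ whenever an endpoint~$j$ of~$e$ reads~$\oS$. It remains to show that~$\Theta_e$ does not depend on~$e$.

All~$\Theta_e$ agree on~$\Omega$. We order the gadgets and extend the agreement one gadget at a time. Let~$\alpha$ be a unit vector in the product of the earlier gadgets, and let~$\Omega'$ be the product of the vectors~$\Phi$ of the later ones. Consider the isometries $L_e(\zeta):=\Theta_e(\alpha\otimes\zeta\otimes\Omega')$ on the current gadget. By induction, they agree on~$\Phi$, and we must show that they are equal.

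Let~$\oS$ be one of the four observables. The attributes that read~$\oS$ form a path, and for each such attribute~$j$, both edges~$e$ at~$j$ satisfy $L_e\oS\Phi=\oS^jL_e\Phi$. Therefore $L_e\oS\Phi$ is the same unit vector for all edges that see~$\oS$. Call these four vectors $z,x,y_+,y_-$. Each pair in $\{\oZ,\oX\}\times\{\oY_+,\oY_-\}$ is seen by some edge, so $\langle z,y_\pm\rangle=\frac35$ and $\langle x,y_\pm\rangle=\pm\frac45$. In the following sum the terms in $\langle z,x\rangle$ cancel, and we get
\[
\norm{5y_+-3z-4x}^2+\norm{5y_--3z+4x}^2=100-100=0 .
\]
Thus, the four vectors satisfy the relations~\eqref{eq:ideal}. These relations express $\oZ\Phi$ and~$\oX\Phi$ in terms of the two vectors $\oS\Phi$ seen by any given edge. Hence all~$L_e$ agree on the span~$S$ of $\Phi$, $\oZ\Phi$, and~$\oX\Phi$.

Finally, every attribute~$j$ reads some observable~$\oS$ of the current gadget, so the isometries of the two edges at~$j$ agree on $S+\oS S$. Identify $\CC^2\otimes\CC^2$ with the $2\times2$ matrices. Then~$S$ is the three-dimensional space of symmetric matrices, and~$\oS$ is left or right multiplication by a non-scalar symmetric matrix. Such a multiplication does not preserve~$S$, so $S+\oS S$ is the whole gadget.
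\end{proof}

\paragraph{Frames}
Let $\omega$ be a primitive $c$-th root of unity, and let~$\oX_{k,d}$ be the observable~$\oX$ of gadget $(k,d)$. We define unitary operators on~$\Hil$ by
\[
T^j_k(s):=\prod_{d=1}^{\ell}(\oX_{k,d}^{\,j})^{s_d}\quad(k\in K,\ j\in I_k,\ s\in Q),
\qquad
u_j:=\sum_{a\in O}\omega^a\hat P^j_a\quad(j\in K).
\]
We say that~$T^j_k(s)$ and the powers of~$u_j$ are \emph{located at~$j$}. The next two lemmas use only three facts about them: $T^j_k(s)T^j_k(s')=T^j_k(s+s')$; $u_j^c=1$; and operators located at equal or adjacent attributes commute.

An element $x\in Q^K$ assigns a question to each member of~$K$. We write $x+se_k$ for the result of adding~$s$ to its coordinate~$k$. A \emph{frame} is a map $f:Q^K\to\Hil$ such that
\[
T^j_k(s)f(x)=f(x+se_k)\qquad\text{for all $x\in Q^K$, $k\in K$, $j\in I_k$, and $s\in Q$.}
\]
Lemma~\ref{lem:rigid} supplies one frame. Indeed, let $\ket{x}\in\Aux$ be the product vector whose factor in gadget $(k,d)$ is $\ket{x_{k,d}}\otimes\ket{0}$. Then $x\mapsto\Theta\ket{x}$ is a frame.

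Applying~$u_j$ to a frame need not produce a frame, since~$u_j$ need not commute with operators located far from~$j$. The gluing lemma says that a vector does generate a frame if it can be reached in this way from every $j\in K$.

\begin{lemma} \label{lem:glue}
Let $y\in Q^K$. For each $j\in K$, let~$f^{(j)}$ be a frame and let~$U_j$ be a power of~$u_j$. Suppose that the vector $v=U_jf^{(j)}(y)$ does not depend on~$j$. Then there is a frame~$f$ such that $f(x)=U_jf^{(j)}(x)$ for all $j\in K$ and all~$x$ with $x_j=y_j$.
\end{lemma}

\begin{proof}
Since $n\geq4$ and the complement of~$I_k$ is $\{k-1,k,k+1\}$, we have
\begin{equation} \label{eq:meet}
I_k\cap\{j-1,j,j+1\}\neq\emptyset\qquad\text{for every attribute $j\neq k$.}
\end{equation}
So every coordinate other than~$j$ can be changed by an operator that commutes with~$U_j$. It is therefore enough to find a frame with $f(y)=v$.

If $n=4$, we take $f(x):=T^0_2(x_2-y_2)\,U_2f^{(2)}(x_1,y_2,x_3)$. This is a frame, because~$T^3_1(s)$ and~$T^1_3(s)$ commute with~$U_2$ and with the operators located at~$0$.

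Assume that $n\geq5$. We omit the arguments~$s$; each of the symbols $T_h,T_k,T_l$ below carries its own arbitrary argument. A vector~$z$ is \emph{good at the edge} $\{j,j+1\}$ if $T^j_hz=T^{j+1}_hz$ for all $h\in K$ with $\{j,j+1\}\subseteq I_h$ and all arguments. It is \emph{good} if it is good at every edge. All values of a frame are good. If~$z$ is good, then $T^j_kz$ is the same for all~$j$ on the path~$I_k$, and we denote it by~$T_kz$. We record two observations.
\begin{enumerate} \itemsep=2pt
\item[(G1)] If~$z$ is good at~$e$ and~$U$ is located at an endpoint of~$e$, then~$Uz$ is good at~$e$. In particular, if~$z$ is good and $k\notin e$, then~$T_kz$ is good at~$e$, because~$e$ meets~$I_k$.
\item[(G2)] If $z$, $T_kz$, and~$T_lz$ are good, then $T_kT_lz=T_lT_kz$. To see this, choose $i\in I_k\setminus\{l\}$, which is possible since $n\geq5$. By~\eqref{eq:meet}, some $j\in I_l$ is equal or adjacent to~$i$, and then~$T^i_k$ and~$T^j_l$ commute.
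\end{enumerate}
Call~$z$ \emph{very good} if~$z$ and all vectors~$T_kz$ are good.

\begin{claim}
The vector~$v$ is very good.
\end{claim}

\begin{proof}
Every edge has an endpoint $j\in K$, and $v=U_jf^{(j)}(y)$, so~$v$ is good by~(G1). Also by~(G1), the vector~$T_kv$ is good at all edges that miss~$k$. Consider an edge $\{k,j\}$, and let~$i$ be the other neighbor of~$j$, so that $i\in I_k$. If $j\neq0$, then
\[
T_kv=T^i_kU_jf^{(j)}(y)=U_jT^i_kf^{(j)}(y),
\]
which is good at $\{k,j\}$ by~(G1). Thus,~$T_kv$ is good for $2\leq k\leq n-2$.

There remain $k=1$ with the edge $\{0,1\}$, and $k=n-1$ with the edge $\{n-1,0\}$. These cases are mirror images, and we treat the first. If $\{0,1\}\subseteq I_h$, then $3\leq h\leq n-2$, so~$T_hv$ is good. Hence
\[
T^0_hT_1v=T^0_hT^{n-1}_1v=T^{n-1}_1T_hv=T^3_1T^1_hv .
\]
The operators~$T^3_1$ and~$T^1_h$ commute with~$U_2$, and they commute with each other on the values of the frame~$f^{(2)}$. Since $v=U_2f^{(2)}(y)$, the right-hand side equals $T^1_hT^3_1v=T^1_hT_1v$, as required.
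\end{proof}

\begin{claim}
If~$z$ is very good, then so is every~$T_kz$.
\end{claim}

\begin{proof}
We must show that $z':=T_lT_kz$ is good. If $k=l$, this follows by adding the arguments. Otherwise, $z'=T_kT_lz$ by~(G2), so by~(G1) the vector~$z'$ is good at every edge that misses~$k$ or misses~$l$. This settles the case in which~$k$ and~$l$ are not adjacent.

By symmetry, we are left with $l=k+1$ and the edge $\{k,k+1\}$. Suppose that this edge is contained in~$I_h$. Then~$h$ is neither equal nor adjacent to~$k$ or to~$k+1$. By the case already settled, the vectors $T_hT_kz=T_kT_hz$ and $T_hT_{k+1}z=T_{k+1}T_hz$ are good. Therefore
\begin{align*}
T^k_hz' &= T^k_hT^{k-1}_{k+1}T_kz = T^{k-1}_{k+1}T_hT_kz = T_{k+1}T_kT_hz,\\
T^{k+1}_hz' &= T^{k+1}_hT^{k+2}_kT_{k+1}z = T^{k+2}_kT_hT_{k+1}z = T_kT_{k+1}T_hz .
\end{align*}
The right-hand sides are equal by~(G2), applied to~$T_hz$.
\end{proof}

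By the second claim and~(G2), the maps~$T_k(s)$ preserve the set of very good vectors and commute on it. By the first claim, this set contains~$v$. Hence $f(x):=\prod_{k\in K}T_k(x_k-y_k)\,v$ is a frame with $f(y)=v$.
\end{proof}

Let~$\Gamma$ be the free product of cyclic groups of order~$c$, with one generator~$\gamma_q$ for each $q\in Q$. We call a frame~$f$ \emph{synchronized} if, for every constant $x\in Q^K$ and every~$a$, the vector $u_j^af(x)$ does not depend on $j\in K$.

\begin{lemma} \label{lem:words}
If~$f$ is a synchronized frame, then there are frames~$f_w$, for $w\in\Gamma$, such that $f_1=f$ and, for all~$w$, all~$x$, and all $j\in K$,
\begin{equation} \label{eq:words}
u_jf_w(x)=
\begin{cases}
f_{\gamma_{x_j}w}(x) & \text{if $j$ is odd,}\\
f_{w\gamma_{x_j}}(x) & \text{if $j$ is even.}
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Each element of~$\Gamma$ is uniquely a product of \emph{syllables}~$\gamma_q^a\neq1$ in which consecutive syllables have different generators. For $w\neq1$, write $w=\gamma_q^aw'=w''\gamma_r^b$, where~$\gamma_q^a$ is the first syllable and~$\gamma_r^b$ is the last. By induction on the number of syllables, we construct~$f_w$ so that
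\begin{align}
f_w(x)&=u_j^af_{w'}(x) &&\text{if $j\in K$ is odd and $x_j=q$,} \label{eq:left}\\
f_w(x)&=u_j^bf_{w''}(x) &&\text{if $j\in K$ is even and $x_j=r$.} \label{eq:right}
\end{align}
Let~$y$ have the value~$q$ in the odd coordinates and~$r$ in the even ones. Since~$K$ is a path, Lemma~\ref{lem:glue} provides~$f_w$ as soon as
\[
u_i^af_{w'}(y)=u_j^bf_{w''}(y)
\]
for all adjacent $i,j\in K$ with~$i$ odd. If~$w$ has one syllable, this holds because~$f$ is synchronized. Otherwise, $w'=w_0\gamma_r^b$ and $w''=\gamma_q^aw_0$, where~$w_0$ is the product of the inner syllables of~$w$. By~\eqref{eq:right} for~$w'$ and~\eqref{eq:left} for~$w''$, the two sides are $u_i^au_j^bf_{w_0}(y)$ and $u_j^bu_i^af_{w_0}(y)$. They are equal because~$i$ and~$j$ are adjacent.

To verify~\eqref{eq:words} for odd~$j$, put $q:=x_j$ and write $w=\gamma_q^a\bar w$, where $a\in\ZZ_c$ and~$\bar w$ does not begin with a power of~$\gamma_q$. By~\eqref{eq:left}, we have $f_{\gamma_q^{b}\bar w}(x)=u_j^{b}f_{\bar w}(x)$ for every $b\in\ZZ_c$. Now compare $b=a$ with $b=a+1$. For even~$j$, use~\eqref{eq:right} in the same way.
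\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
We treat the two statements in turn.

\paragraph{Step 1.}
Suppose that~$p$ has a realization $\xi,E^q,F^r$. We tensor its Hilbert space with~$\Aux$ and take $\psi:=\Omega\otimes\xi$. Attribute~$0$ has the projections $B^0_o\otimes1$. An odd $j\in K$ has the projections $B^j_o\otimes E^{q(o)}_a$, and an even $j\in K$ has the projections $B^j_o\otimes F^{q(o)}_a$. Adjacent members of~$K$ have opposite parity, so adjacent measurements commute. The marginals are~$R^p$, and the system is finite-dimensional if the realization is.

\paragraph{Step 2.}
Suppose that~$p$ is synchronous and that~$W$ is a quantum witness for~$R^p$. Let $f(x):=\Theta\ket{x}$ be the frame given by Lemma~\ref{lem:rigid}. Fix~$x$ and an edge $\{i,j\}\subseteq K$ with~$i$ odd, and write $\ket{x}=h(B)\Omega$. The vector~$\ket{x}$ is a joint eigenvector of the observables~$\oZ$, so we may take $h(o,o')=0$ unless $q(o)=x_i$ and $q(o')=x_j$. Since $f(x)=h(P)\psi$, equation~\eqref{eq:bags} gives
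\begin{equation} \label{eq:answers}
\norm{\hat P^i_a\hat P^j_bf(x)}^2
=\sum_{o,o'}|h(o,o')|^2\,R^p_{ij}\bigl((o,a),(o',b)\bigr)
=p(a,b\mid x_i,x_j).
\end{equation}
If~$x$ is constant, this vanishes for $a\neq b$. Hence~$f$ is synchronized, and Lemma~\ref{lem:words} yields frames~$f_w$.

The inner product $\langle f_w(x),f_{w'}(x)\rangle$ does not depend on~$x$, because the same unitary operators change~$x$ in both frames. Denote it by $\kappa(w,w')$. Choosing~$x$ with $x_1=q$ and $x_2=r$, and applying~$u_1$ or~$u_2$, we obtain from~\eqref{eq:words} that
\[
\kappa(\gamma_qw,\gamma_qw')=\kappa(w,w')=\kappa(w\gamma_r,w'\gamma_r).
\]
In other words, $\kappa(1,\cdot)$ is a trace on~$\Gamma$, and we can finish as in \cite{PSS16}. Let~$\Hil_0$ be the closed span of the vectors~$f_w(0)$. The maps
\[
\lambda_q:f_w(0)\mapsto f_{\gamma_qw}(0),\qquad \rho_r:f_w(0)\mapsto f_{w\gamma_r}(0)
\]
preserve inner products, so they extend to unitary operators on~$\Hil_0$. Their $c$-th powers are the identity, and every~$\lambda_q$ commutes with every~$\rho_r$. Write $\lambda_q=\sum_a\omega^aE^q_a$ and $\rho_r=\sum_b\omega^bF^r_b$ for their spectral decompositions, and put $\xi:=f(0)$. For~$x$ as above and all $a,b$, we have
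\[
\langle\xi,\lambda_q^a\rho_r^b\xi\rangle=\kappa(1,\gamma_q^a\gamma_r^b)=\langle f(x),u_1^au_2^bf(x)\rangle .
\]
By Fourier inversion on~$\ZZ_c^2$ and~\eqref{eq:answers}, it follows that $\norm{E^q_aF^r_b\xi}^2=p(a,b\mid q,r)$. This realization lives on a subspace of~$\Hil$, so it is finite-dimensional if~$W$ is.
\end{proof}

\section{Quantum Consistency over Arbitrary Schemas} \label{sec:general}

We can now state the main result. The equivalence of its first two conditions is known for probability distributions \cite{RSKK12,XC19}, and is included for comparison.

\begin{theorem} \label{thm:main}
For every schema~$H$, the following conditions are equivalent.
\begin{enumerate} \itemsep=0pt
\item[(a)] $H$ is chordal.
\item[(b)] Every quantum consistent collection of bags over~$H$ has a positive integer multiple that is globally consistent.
\item[(c)] Every quantum consistent collection of bags over~$H$ has a finite-dimensional quantum witness.
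\item[(d)] Both $\QC(H)$ and $\QCF(H)$ are solvable in polynomial time.
\item[(e)] At least one of $\QC(H)$ and $\QCF(H)$ is decidable.
\end{enumerate}
\end{theorem}

The proof needs a supply of hard synchronous correlations with rational entries.

\paragraph{Solution Groups}
Let~$S$ be a non-empty system of linear equations over~$\ZZ_2$ in~$N\geq 1$ variables. Its \emph{solution group} has generators $g_1,\ldots,g_N,J$ and the following relations. Every generator squares to~$1$, and~$J$ is central. The generators of the variables in any one equation commute, and their product is~$J^b$, where~$b$ is the right-hand side of that equation.

The next statement combines Theorems~1.1 and~1.2 and Corollary~1.4 of \cite{Slo19} with the characterizations of perfect strategies from \cite{CM14,CLS17}, which appear there as Theorems~3.2 and~3.3.

\begin{theorem}[Slofstra \cite{Slo19}] \label{thm:slofstra}
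Given~$S$, it is undecidable whether $J\neq1$, and it is undecidable whether~$J$ is non-trivial in some finite-dimensional unitary representation. Moreover, there is an~$S$ for which $J\neq1$ but~$J$ is trivial in all such representations.
\end{theorem}

The passage to correlations is standard; the use of a finite list of candidates follows~\cite{FMS21}.

\begin{lemma} \label{lem:candidates}
From~$S$ one can compute a finite set~$\mathcal F$ of rational synchronous correlations with the following properties. Some member of~$\mathcal F$ has a realization if and only if $J\neq1$. Some member has a finite-dimensional realization if and only if~$J$ is non-trivial in a finite-dimensional unitary representation.
\end{lemma}

\begin{proof}
Repeating equations if necessary, we index them by $Q=\ZZ_2^\ell$. Let~$V_q$ be the set of variables of equation~$q$. The answers are the vectors in~$\{0,1\}^N$, identified in any way with~$\ZZ_{2^N}$. An answer is \emph{valid} for~$q$ if it vanishes outside~$V_q$ and satisfies equation~$q$. Let~$\mathcal F$ consist of the correlations with entries in $4^{-N}\ZZ$ such that $p(a,b\mid q,r)=0$ unless~$a$ is valid for~$q$, $b$ is valid for~$r$, and the two agree on $V_q\cap V_r$. All of them are synchronous.

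Suppose that $p\in\mathcal F$ has a realization. Synchronicity gives $E^q_a\xi=F^q_a\xi$. Let~$\Hil_0$ be the smallest closed subspace that contains~$\xi$ and is invariant under all~$F^r_b$. Then~$\Hil_0$ is also invariant under all~$E^q_a$. If $p(a,b\mid q,r)=0$, then $E^q_aE^r_b$ annihilates~$\xi$ and hence all of~$\Hil_0$. So, on~$\Hil_0$, the involution $\sum_a(-1)^{a_i}E^q_a$ is the same for all~$q$ with $i\in V_q$, and the projections of invalid answers vanish. We send~$g_i$ to this involution, or to~$1$ if the variable does not occur, and we send~$J$ to~$-1$. This is a unitary representation of the solution group on~$\Hil_0$.

Conversely, suppose that $J\neq1$ in a quotient~$\Lambda$ of the solution group. If~$J$ is non-trivial in a finite-dimensional representation, we can take~$\Lambda$ finite, because finitely generated linear groups are residually finite by Mal'cev's theorem. Consider the subspace of~$\ell^2(\Lambda)$ on which~$J$ acts as~$-1$, and its unit vector $\xi:=(1-J)/\sqrt2$. Put
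\[
e^q_a:=\prod_{i\in V_q}\frac{1+(-1)^{a_i}g_i}{2}
\]
if~$a$ vanishes outside~$V_q$, and $e^q_a:=0$ otherwise. Let~$E^q_a$ and~$F^q_a$ be left and right multiplication by~$e^q_a$. They define a realization in which invalid answers have zero projections. The vector $E^q_aF^r_b\xi=e^q_ae^r_b\xi$ is zero if~$a$ and~$b$ disagree on $V_q\cap V_r$. Its squared norm is $\langle\xi,e^q_ae^r_b\xi\rangle$, which lies in $4^{-N}\ZZ$ because $\langle\xi,g\xi\rangle\in\{0,1,-1\}$ for all $g\in\Lambda$. Thus, the realized correlation belongs to~$\mathcal F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly, (d) implies (e). By the diagonal construction in Section~\ref{sec:prelims}, (b) implies (c). We show that (a) implies (b) and (d), and then that (c) and (e) both fail if (a) does.

\paragraph{Step 1.}
Let~$H$ be chordal. Its maximal cliques can be listed as $Y_1,\ldots,Y_r$ so that, for $i\geq2$, the set $Z_i:=Y_i\cap(Y_1\cup\cdots\cup Y_{i-1})$ is contained in an earlier~$Y_j$ \cite{BFMY83}. Let~$W$ be a quantum witness for $R_1,\ldots,R_m$. Following Vorob'ev, put $T_1:=W[Y_1]$ and
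\[
T_i(t):=T_{i-1}\bigl(t[Y_1\cup\cdots\cup Y_{i-1}]\bigr)\cdot\frac{W[Y_i](t[Y_i])}{W[Z_i](t[Z_i])},
\]
where~$t[Y]$ is the restriction of~$t$ to~$Y$, and $0/0=0$. By induction, $T_i[Y_j]=W[Y_j]$ for all $j\leq i$. So~$T_r$ is a weighted relation over~$V$ with marginals $R_1,\ldots,R_m$. Conversely, every such weighted relation gives a finite-dimensional quantum witness.

Both decision problems therefore amount to the feasibility of a linear program with one variable for each $V$-tuple. As~$H$ is fixed, this program has polynomial size, which proves~(d). If it is feasible, then it has a rational solution, and clearing denominators proves~(b).

\paragraph{Step 2.}
Let~$H$ have an induced cycle of length $n\geq4$, which we identify with~$C_n$. Given a correlation~$p$, we extend~$R^p$ to~$H$ as follows. The attributes outside the cycle get one-element domains. Every hyperedge meets the cycle in a subset of one of its edges, and we assign to it the corresponding marginal of~$R^p$. A measurement with one outcome is the identity, and every edge of the cycle lies in a hyperedge. Hence the extended collection has the same quantum witnesses as~$R^p$. If~$p$ is rational, we can scale it to a collection of bags.

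Now apply this to each member of the set~$\mathcal F$ from Lemma~\ref{lem:candidates}. By Theorem~\ref{thm:cycle}, one of the resulting finitely many collections is quantum consistent if and only if $J\neq1$. One of them has a finite-dimensional witness if and only if~$J$ is non-trivial in a finite-dimensional unitary representation. The first part of Theorem~\ref{thm:slofstra} shows that (e) fails, and the second part shows that (c) fails.
\end{proof}

\section{Complexity of Approximate Consistency} \label{sec:approx}

Frequencies observed in an experiment are never exact, so it is natural to ask how close a collection is to having a witness. Let $R=(R_1,\ldots,R_m)$ be a collection of non-zero weighted relations, and let~$\bar R_i$ be~$R_i$ divided by its total weight. Define
\[
\dist(R):=\inf_W\ \max_i\ \norm{\bar R_i-W[X_i]}_1,
\]
where~$W$ ranges over the finite-dimensional quantum systems over~$H$ with $\norm{\psi}=1$.

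\begin{theorem} \label{thm:approx}
Let~$H$ be a fixed schema, and let the input be a collection~$R$ of non-empty bags over~$H$, together with its domains.
\begin{enumerate} \itemsep=0pt
\item If~$H$ has no induced four-cycle, then for every fixed $\epsilon>0$ there is a polynomial-time algorithm that computes $\dist(R)$ within additive error~$\epsilon$.
\item If~$H$ has an induced four-cycle, then there is an $\epsilon>0$ such that no algorithm computes $\dist(R)$ within additive error~$\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{Schemas without an Induced Four-Cycle}

We round the semidefinite relaxations of Navascu\'es, Pironio, and Ac\'in \cite{NPA08}. In this subsection, $n:=|V|$, and the empty set counts as a clique.

We pad all domains to a common size~$2^\ell$, at most twice the largest one. We identify the values of an attribute~$A$ with the characters of a group $G_A\cong\ZZ_2^\ell$, so that measurements for~$A$ correspond to unitary representations of~$G_A$. Let~$G$ be the free product of the~$G_A$, modulo the relations that make the groups of adjacent attributes commute. A quantum system is then a unitary representation of~$G$ with a distinguished vector. Let~$\mathcal B_r$ be the set of products of at most~$r$ elements of $\bigcup_AG_A$. For a clique~$\sigma$, the direct product $G_\sigma:=\prod_{A\in\sigma}G_A$ is a subgroup of~$G$ contained in~$\mathcal B_n$.

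A \emph{pseudo-state of level}~$r\geq n$ is a function $\varphi:\mathcal B_{2r}\to\mathbb R$ such that $\varphi(1)=1$ and the matrix $(\varphi(g^{-1}h))_{g,h\in\mathcal B_r}$ is symmetric and positive semidefinite. Its marginal on a clique~$\sigma$ is the probability distribution
\[
\varphi[\sigma](t):=\frac1{|G_\sigma|}\sum_{s\in G_\sigma}t(s)\varphi(s).
\]
A quantum system with $\norm{\psi}=1$ gives the pseudo-state $\varphi(g)=\mathrm{Re}\langle\psi,g\psi\rangle$ at every level, with the same marginals. The point of the next lemma is that the level needed for an approximate converse does not depend on the domains.

\begin{lemma} \label{lem:round}
Suppose that~$H$ has no induced four-cycle, and let $0<\epsilon\leq1$. There is an~$r$ that depends only on~$n$ and~$\epsilon$, and is polynomial in~$1/\epsilon$ for fixed~$n$, with the following property. For every pseudo-state~$\varphi$ of level~$r$, there is a quantum system~$W$ of dimension at most $2^n|\mathcal B_r|$, with $\norm{\psi}=1$, such that $\norm{W[\sigma]-\varphi[\sigma]}_1\leq\epsilon$ for all cliques~$\sigma$.
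\end{lemma}

\begin{proof}
We take one space for each clique and construct an inner product on their direct sum. The first step combines exponential damping, as in \cite{Haa79}, with a slowly varying cutoff, as in the use of quasicentral approximate units \cite{Arv77,LS12}. Put $\eta:=\epsilon^2/(8n)$ and $r:=L+n$, where the integer~$L$ will be chosen in Step~2.

\paragraph{Step 1.}
Choose vectors~$\xi_g$, for $g\in\mathcal B_r$, with $\langle\xi_g,\xi_h\rangle=\varphi(g^{-1}h)$. Let~$\Hil_i$ be the span of those with $g\in\mathcal B_i$, and let $\Hil_{-1}:=0$. For a clique~$\sigma$, let~$N_\sigma$ be the span of those with $g\in G_\sigma\mathcal B_L$. The group~$G_\sigma$ acts unitarily on~$N_\sigma$ by $s\xi_g:=\xi_{sg}$.

Let~$\lambda$ be the operator that multiplies $\Hil_i\ominus\Hil_{i-1}$ by $(1-\eta)(1-i/L)$, for $0\leq i<L$, and vanishes on~$\Hil_{L-1}^\perp$. Its range lies in every~$N_\sigma$. Decompose~$N_\sigma$ into these~$L$ layers and a last layer $N_\sigma\ominus\Hil_{L-1}$. Each $s\in G_\sigma$ is self-adjoint and maps~$\Hil_i$ into~$\Hil_{i+n}$ for $i<L$. So its block matrix is supported on the diagonals $d$ with $|d|\leq n$. Diagonal~$d$ has norm at most~$1$ and contributes at most $|d|/L$ to the commutator with~$\lambda$. Thus $\norm{s\lambda s-\lambda}\leq n(n+1)/L$ on~$N_\sigma$.

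On the external direct sum $N:=\bigoplus_\sigma N_\sigma$, define a self-adjoint operator~$M^0$ by its blocks
\[
M^0_{\sigma\tau}:=\lambda^{|\sigma\triangle\tau|}:N_\tau\to N_\sigma,
\]
where the diagonal blocks are identities. On the copies of an eigenvector of~$\lambda$ with eigenvalue $t>0$, it is a principal submatrix of $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)^{\otimes n}$. On the kernels of~$\lambda$ it is the identity. Hence its spectrum lies in $[\eta^n,2^n]$. For $\sigma\neq\tau$, the block~$M^0_{\sigma\tau}$ vanishes on $N_\tau\ominus N_{\sigma\cap\tau}$, and so
\begin{equation} \label{eq:almost}
\norm{sM^0_{\sigma\tau}s-M^0_{\sigma\tau}}\leq n^2(n+1)/L\qquad\text{for all $s\in G_{\sigma\cap\tau}$.}
\end{equation}

A \emph{bridge} between cliques~$\sigma$ and~$\tau$ is a pair of adjacent attributes $A\in\sigma\setminus\tau$ and $B\in\tau\setminus\sigma$. Given a bridge, let~$U$ be the set of cliques that contain $(\sigma\cap\tau)\cup\{A,B\}$. We use~$U$ as a subscript to denote the corresponding rows or columns of blocks. We claim that $M=M^0$ satisfies
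\begin{equation} \label{eq:bridge}
M_{\sigma\tau}=M_{\sigma U}\,(M_{UU})^{-1}\,M_{U\tau}.
\end{equation}
Let~$\tau'$ consist of~$A$ and the members of~$\tau$ adjacent to~$A$, so that $\tau'\in U$. Every clique~$\rho$ containing~$A$ agrees with~$\tau'$ on $\tau'\triangle\tau$. Hence $|\rho\triangle\tau|=|\rho\triangle\tau'|+|\tau'\triangle\tau|$, and $M^0_{\rho\tau}=M^0_{\rho\tau'}M^0_{\tau'\tau}$. Taking $\rho\in U$, we see that the column $(M^0_{UU})^{-1}M^0_{U\tau}$ has the block~$M^0_{\tau'\tau}$ in position~$\tau'$ and zeros elsewhere. Taking $\rho=\sigma$ then proves the claim.

\paragraph{Step 2.}
We replace~$M^0$ by a self-adjoint~$M$ in which each block~$M_{\sigma\tau}$ commutes exactly with~$G_{\sigma\cap\tau}$. The blocks are defined by downward induction on $|\sigma\cap\tau|$, for one unordered pair at a time, with $M_{\tau\sigma}:=M_{\sigma\tau}^*$. If there is no bridge between~$\sigma$ and~$\tau$, let~$M_{\sigma\tau}$ be the average of $sM^0_{\sigma\tau}s$ over $s\in G_{\sigma\cap\tau}$. Otherwise, choose one bridge and define~$M_{\sigma\tau}$ by~\eqref{eq:bridge}. Every block on the right-hand side belongs to a pair whose intersection properly contains $\sigma\cap\tau$. So these blocks are already defined, and they commute with~$G_{\sigma\cap\tau}$.

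We must check that the inverses exist. By~\eqref{eq:almost}, averaging changes a block by at most $n^2(n+1)/L$. Suppose that the blocks of the earlier stages are within $\delta\leq\eta^n/2^{n+1}$ of those of~$M^0$. Since there are at most~$2^n$ cliques, $M_{UU}$ has an inverse of norm at most~$2\eta^{-n}$. Since~$M^0$ satisfies~\eqref{eq:bridge}, the new block is within $C\eta^{-2n}\delta$ of~$M^0_{\sigma\tau}$, where~$C$ depends only on~$n$. There are at most $n+1$ stages. Hence some~$L$ polynomial in~$1/\eta$ keeps all blocks within $\eta^n/2^{n+1}$ of those of~$M^0$. Fix such an~$L$. Then~$M$ is well defined and positive definite.

\paragraph{Step 3.}
From now on,~$N$ carries the inner product $(x,y):=\langle x,My\rangle$. For a clique~$\kappa$, let $\mathcal E_\kappa:=\bigoplus_{\sigma\supseteq\kappa}N_\sigma$, and let~$\Pi_\kappa$ be the orthogonal projection onto~$\mathcal E_\kappa$. We write unions by juxtaposition. Equation~\eqref{eq:bridge} says that, for the chosen bridge~$AB$,
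\begin{equation} \label{eq:chosen}
(x,y)=(x,\Pi_{(\sigma\cap\tau)AB}\,y)\qquad\text{for all $x\in N_\sigma$ and $y\in N_\tau$.}
\end{equation}
We show, by downward induction on~$|\kappa|$, that
\begin{equation} \label{eq:commute}
\Pi_{\kappa A}\Pi_{\kappa B}=\Pi_{\kappa AB}\qquad\text{whenever $\kappa AB$ is a clique and $A,B\notin\kappa$ are distinct.}
\end{equation}
The induction hypothesis has the following consequence.
\begin{itemize}
\item[($*$)] If $|\nu|>|\kappa|$, $\nu\subseteq\nu'$, $A\notin\nu'$, and $\nu'A$ is a clique, then $\Pi_{\nu A}y=\Pi_{\nu'A}y$ for all $y\in\mathcal E_{\nu'}$.
\end{itemize}
Indeed, $\Pi_{\nu A}$ commutes with~$\Pi_{\nu B}$ for every $B\in\nu'\setminus\nu$, so $\Pi_{\nu A}y$ already lies in~$\mathcal E_{\nu'A}$.

To prove~\eqref{eq:commute}, it suffices to show that $(x,y)=(x,\Pi_{\kappa AB}y)$ for $x\in N_\sigma$ and $y\in N_\tau$, where $\sigma\supseteq\kappa A$ and $\tau\supseteq\kappa B$. This is clear if $B\in\sigma$ or $A\in\tau$. Otherwise,~$AB$ is a bridge. Put $\kappa':=\sigma\cap\tau$. By~($*$) with $\nu=\kappa B$ and $\nu'=\kappa'B$, we have $\Pi_{\kappa AB}y=\Pi_{\kappa'AB}y$. In view of~\eqref{eq:chosen}, it remains to show that the number $(x,\Pi_{\kappa'AB}y)$ is the same for all bridges~$AB$ between~$\sigma$ and~$\tau$.

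If~$AB$ and~$AB'$ are bridges, then~($*$) gives $\Pi_{\kappa'AB}y=\Pi_{\kappa'ABB'}y=\Pi_{\kappa'AB'}y$. If two bridges share their end in~$\tau$, the same argument applies to~$x$. Finally, if~$AB$ and~$A'B'$ are disjoint bridges, then $A,A',B',B$ form a four-cycle. It is not induced, so~$AB'$ or~$A'B$ is a bridge as well, and this bridge shares an end with each of the two. This proves~\eqref{eq:commute}.

\paragraph{Step 4.}
Let~$G_A$ act on~$\mathcal E_A$ summand by summand. This action is unitary, because it commutes with all blocks~$M_{\sigma\tau}$ with $A\in\sigma\cap\tau$. Extend it by the identity on~$\mathcal E_A^\perp$. If~$A$ and~$B$ are adjacent, then~\eqref{eq:commute} with $\kappa=\emptyset$ gives the orthogonal decomposition
\[
N=\mathcal E_{AB}\oplus(\mathcal E_A\ominus\mathcal E_{AB})\oplus(\mathcal E_B\ominus\mathcal E_{AB})\oplus(\mathcal E_A+\mathcal E_B)^\perp .
\]
Both groups preserve the four parts. They commute on the first, and on each of the others at least one of them acts trivially. We have thus defined a unitary representation of~$G$ on~$N$.

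Let~$\psi_\sigma$ be the copy of~$\xi_1$ in the summand~$N_\sigma$, and let~$W$ be the system with $\psi:=\psi_\emptyset$. Since~$M_{\sigma\sigma}$ is the identity,~$\psi_\sigma$ is a unit vector whose outcome distribution on~$\sigma$ is~$\varphi[\sigma]$. There is no bridge between~$\emptyset$ and~$\sigma$, so $M_{\emptyset\sigma}=M^0_{\emptyset\sigma}$, and
\[
\norm{\psi-\psi_\sigma}^2=2-2(1-\eta)^{|\sigma|}\leq2n\eta=\epsilon^2/4 .
\]
By the Cauchy--Schwarz inequality, $\norm{W[\sigma]-\varphi[\sigma]}_1\leq2\norm{\psi-\psi_\sigma}\leq\epsilon$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:approx}]
We may assume that $\epsilon\leq1$. Take~$r$ from Lemma~\ref{lem:round} for~$\epsilon/2$, and let~$\theta$ be the minimum of $\max_i\norm{\bar R_i-\varphi[X_i]}_1$ over the pseudo-states of level~$r$. Merging the padding values into an original value does not increase the error of a system. Hence $\theta\leq\dist(R)\leq\theta+\epsilon/2$.

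For fixed~$H$ and~$\epsilon$, the set~$\mathcal B_{2r}$ has polynomial size, and the normal form for graph products \cite{Gre90} lets us list its elements and compute the required products in polynomial time. The pseudo-states form a convex set with coordinates in $[-1,1]$. By diagonal dominance, this set contains a ball of radius~$1/|\mathcal B_r|$ around the pseudo-state that vanishes off the identity. So the ellipsoid method \cite{GLS88} computes~$\theta$ within~$\epsilon/2$ in polynomial time.
\end{proof}

Lemma~\ref{lem:round} also gives small approximate witnesses. For a fixed schema without an induced four-cycle and a fixed~$\epsilon$, every normalized quantum consistent collection is within~$\epsilon$ of the marginals of a system whose dimension is polynomial in the size of the domains. By Theorem~\ref{thm:main}, an exact witness over such a schema may need infinite dimension.

\subsection{Schemas with an Induced Four-Cycle}

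A \emph{game} consists of a rational distribution on pairs of questions and a rule that says which pairs of answers win. Its \emph{value} is the supremum of the winning probability over the correlations with finite-dimensional realizations. We use the following result.

\begin{theorem}[Natarajan and Zhang \cite{NZ23}] \label{thm:nz}
There are an integer~$\ell$, rational numbers $s_0<s_1$, and a computable map from Turing machines to games with question set~$\ZZ_2^\ell$, such that the value is at least~$s_1$ if the machine halts, and at most~$s_0$ otherwise.
\end{theorem}

We return to the construction of Section~\ref{sec:cycles} with $n=4$. The distance between two correlations is the largest $\ell_1$-distance between their distributions for a pair of questions. The map $p\mapsto R^p$ does not increase distances.

\begin{lemma} \label{lem:robust}
Let $n=4$. For every~$\ell$ and $\theta>0$, there is a $\delta>0$, independent of the number of answers, such that every correlation~$p$ with $\dist(R^p)<\delta$ is within~$\theta$ of a correlation that has a finite-dimensional realization.
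\end{lemma}

\begin{proof}
Let~$W$ be a finite-dimensional system with $\norm{\psi}=1$ whose marginals are within~$\delta$ of~$R^p$. Define measurements
\[
E^q_a:=T^3_1(q)\hat P^1_aT^3_1(q),\qquad F^r_b:=T^0_2(r)\hat P^2_bT^0_2(r).
\]
In~$C_4$, both attributes~$1$ and~$3$ are adjacent to both~$0$ and~$2$, so every~$E^q$ commutes with every~$F^r$. Let~$h_{qr}$ be the function used in~\eqref{eq:answers} for the edge $\{1,2\}$ and $x=(q,r,0)$, and put $\xi:=h_{00}(P)\psi$. Then
\[
\norm{E^q_aF^r_b\xi}=\norm{\hat P^1_a\hat P^2_b\,T^3_1(q)T^0_2(r)\xi}.
\]
If~$W$ were calibrated, Lemma~\ref{lem:rigid} would give $T^3_1(q)T^0_2(r)\xi=h_{qr}(P)\psi$.

Consider the universal $C^*$-algebra generated by measurements indexed by $D_0,\ldots,D_3$, with adjacent ones commuting. It depends only on~$\ell$, its state space is compact, and each state comes from a vector in some representation. Both the error in calibration and the quantity $\norm{T^3_1(q)T^0_2(r)\xi-h_{qr}(P)\psi}^2$ are continuous functions of the state. The second vanishes wherever the first does, since Lemma~\ref{lem:rigid} does not involve the answers. By compactness, the second tends to zero with~$\delta$, uniformly in~$W$ and in the number of answers.

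By the computation in~\eqref{eq:answers}, the numbers $\norm{\hat P^1_a\hat P^2_bh_{qr}(P)\psi}^2$ are within $\ell_1$-distance $\delta\max|h_{qr}|^2$ of $p(\cdot,\cdot\mid q,r)$. So, for small enough~$\delta$, the vector $\xi/\norm{\xi}$ and the measurements~$E^q,F^r$ realize a correlation within~$\theta$ of~$p$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:approx}]
The extension of~$R^p$ in Step~2 of the proof of Theorem~\ref{thm:main} preserves~$\dist$, so we may assume that $H=C_4$. Take $\ell,s_0,s_1$ from Theorem~\ref{thm:nz}, put $\theta:=(s_1-s_0)/3$, and take a rational $\delta\leq\theta$ as in Lemma~\ref{lem:robust}. Suppose that some algorithm computes $\dist$ within $\epsilon:=\delta/4$.

Given a Turing machine, construct its game. Its correlations form a rational polytope, so we can compute a finite $\epsilon$-net of rational correlations. Accept if some~$p$ in the net wins with probability at least $s_1-\theta$ and the estimate for $\dist(R^p)$ is at most~$2\epsilon$.

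If the machine halts, then some correlation with a finite-dimensional realization wins with probability at least $s_1-\theta/2$. A point~$p$ of the net within~$\epsilon$ of it has $\dist(R^p)\leq\epsilon$ by the first part of Theorem~\ref{thm:cycle}, and so we accept. Conversely, if we accept because of~$p$, then $\dist(R^p)\leq3\epsilon<\delta$. By Lemma~\ref{lem:robust}, the value of the game is at least $s_1-2\theta>s_0$, so the machine halts. We would thus decide the halting problem.
\end{proof}

\section{Concluding Remarks} \label{sec:conclusions}

For global consistency of bags, the two ways in which a schema can be cyclic have the same effect: each makes the problem NP-complete. For quantum consistency, they have very different effects. A chordal schema remains tractable even if it is not conformal, while a single induced cycle of length at least four makes the problem undecidable. Approximation, in turn, separates the four-cycle from all longer cycles.

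Several questions remain. Our reductions use domains of unbounded size. Is quantum consistency of bags over the pentagon undecidable for some fixed domain size, and if so, how small can that size be? The algorithm of Section~\ref{sec:approx} has a running time whose exponent is polynomial in~$1/\epsilon$, and we do not know the best possible dependence.

Finally, there is a stricter notion of witness that retains the integrality of bags. Instead of fixing a vector, one can ask that the \emph{rank} of each joint projection be equal to the multiplicity of the corresponding tuple. The dimension is then the common cardinality of the bags, so the problem is decidable. Over chordal schemas, it coincides with global consistency, by the local-to-global theorem of \cite{AK21} applied to the maximal cliques. We leave open for which other schemas the two coincide, and what the complexity is when they do not.

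\end{document}
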